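# Path Length and Detection Threshold of Forward Screening for Additive Quantile Regression in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive quantile forward screening (AQFS) ranks covariates by a Cramér–von Mises statistic of the residual signs, adds the best one, and refits. Its existing theory assumes that the relevant covariates have large scores. We ask what the algorithm achieves when only their additive components are assumed to be large. Suppose that $s$ of the $p$ components are nonzero, each with Hölder smoothness $d>1$ and $L^2$ norm at least $\delta$. We show that the worst-case number of steps is of exact order $s\delta^{-2/d}$. The lower bound holds with independent covariates and does not improve with the sample size $n$. When $\log p$ is at least of the order of the spline dimension, the weakest signal that AQFS can reliably find is of exact order $(\log p/n)^{d/(2d+2)}$. We also show that replacing the indicator in the score by another fixed function cannot bound the path length, even with one relevant covariate.

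**Keywords:** Cramér–von Mises statistic; Forward regression; Heterogeneity; Lower bound; Sure screening.

## 1 Introduction

When covariates greatly outnumber observations, a quantile regression analysis usually begins by discarding most of them. Following Fan and Lv (2008), marginal rules for this purpose were developed by He et al. (2013) and Wu and Yin (2015). Forward rules, in the manner of Wang (2009), also use the covariates already chosen; see, for example, Ma et al. (2017), Zhou et al. (2020) and Honda and Lin (2023). For additive quantile models, Li, Kong and Zerom (2023) combined the indicator score of Wu and Yin (2015) with spline refitting. The result is the AQFS algorithm.

The guarantees for AQFS assume a lower bound on the population scores of the relevant covariates. The size of the screened set is controlled by assuming an upper bound on the sum of all scores. Ma et al. (2017) and Chen and Lee (2024) use assumptions of the same kind. This leaves open how long the path must be, and how large a component must be, in terms of the model itself.

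One might expect a path of length $O(s)$, as for greedy coordinate selection under restricted eigenvalue conditions (Zhang, 2011). However, Cramér–von Mises statistics discount high frequencies (Durbin and Knott, 1972). For a single goodness-of-fit test, this leads to the separation rate $n^{-d/(2d+2)}$ (Ermakov, 2021). To our knowledge, the effect on a forward path has not been determined.

This paper makes four contributions. First, we prove that $O(s\delta^{-2/d})$ steps suffice for the actual, data-dependent AQFS path. We assume nothing about the scores, the conditional quantiles of submodels, or the moments of the error. Second, we prove that this many steps can be necessary, because heterogeneity turns independent irrelevant covariates into decoys. Third, we find the detection threshold. Below it, AQFS can miss every relevant covariate for $n$ steps. Fourth, we show that long paths persist under the more general scores suggested by Li, Kong and Zerom (2023).

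Several tools come from earlier work. The descent argument follows the analysis of fully corrective greedy methods by Shalev-Shwartz et al. (2010). The need for uniformity over baseline sets was stressed by Honda and Lin (2023). Klusowski and Tian (2021) averaged over split points to study marginal screening by stumps. Our risk bound uses the method of van de Geer (2008), with a Huber-type loss as in Madrid Padilla and Chatterjee (2022). The lower bounds use leave-one-out sequences, as in Ma et al. (2020). A different failure of kernel scores, concerning their population maximizer over all subsets, was found by Liu and Ruan (2024).

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendices.

## 2 The Screening Methodology

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^\top\in[0,1]^p$ and $p\ge n$. For a fixed $\tau\in(0,1)$, the conditional $\tau$th quantile of $Y$ is
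$$Q(\mathbf x)=\mu+\sum_{j\in S^*}g_j(X_j),\qquad Eg_j(X_j)=0,\qquad |S^*|=s .$$
Put $U=Y-Q(\mathbf x)$. We write $P_n$ for the sample average and $P$ for expectation over a fresh observation. The norms of $L^2(P)$ and $L^2[0,1]$ are $\|\cdot\|$ and $\|\cdot\|_2$.

### 2.1 The Importance Score

We use splines of a fixed order $m\ge d$ on $q$ equal subintervals of $[0,1]$. Let $V_S$ be the space of functions $h_0+\sum_{j\in S}h_j(X_j)$, where $h_0$ is a constant and the $h_j$ are centered splines. Let $\widehat Q_S$ minimize
$$R_n(f)=P_n\rho_\tau(Y-f),\qquad \rho_\tau(u)=u\{\tau-I(u<0)\},$$
over $V_S$. The minimizer is chosen using only the responses and the covariates in $S$. Define
$$\psi_i=\tau-I\{Y_i<\widehat Q_S(\mathbf x_i)\},\qquad \widehat d_k(t)=P_n\psi I(X_k<t),\qquad D_k^2=\frac1n\sum_{i=1}^n\widehat d_k(X_{ik})^2 .$$
Their dependence on $S$ is suppressed. The quantity $D_k^2$ is the importance score of $X_k$ given $S$.

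### 2.2 The Forward Path

Start from $S^{(0)}=\emptyset$. To form $S^{(\ell)}$, add to $S^{(\ell-1)}$ the remaining covariate with the largest score given $S^{(\ell-1)}$. Ties go to the smallest index. Li, Kong and Zerom (2023) recommend $[n/\log n]$ steps and then choose one of the nested models by a quantile information criterion, QBIC.

### 2.3 Illustration of the Two Rates

The following heuristic explains the exponents. A component of size $\delta$ and smoothness $d$ can oscillate at frequency $\delta^{-1/d}$. Integration against $I(X_k<t)$ divides its size by that frequency, so its value of $D_k$ is about $\delta^{1+1/d}$.

This component faces two kinds of competitors. The best noise covariate has $D_k\approx(\log p/n)^{1/2}$, which gives the detection threshold. In addition, a signal of total size $\sqrt s\,\delta$ can leak into the lowest frequency of $M$ irrelevant covariates, giving each $D_k\approx\delta\sqrt{s/M}$. These decoys win as long as $M\lesssim s\delta^{-2/d}$.

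## 3 Theoretical Properties

Fix $d>1$ and a constant $A$ that is sufficiently large in terms of $d$ and $\tau$. Unless stated otherwise, constants are positive and depend only on $(A,d,\tau,m)$. The parameters $s$, $p$, $q$ and $\delta\in(0,1]$ may vary with $n$. Put
$$\gamma^2=\frac{q+\log p}{n},\qquad H(u)=\int_0^{|u|}\min(t,1)\,dt .$$

**Condition 1.** For $j\in S^*$, the Hölder norm of $g_j$ of order $d$ is at most $A$, and $\|g_j\|\ge\delta$. Also $\sum_j\|g_j\|^2\le A$ and $\operatorname{Var}Q\le A$.

**Condition 2.** The conditional density of $U$ given $\mathbf x$ is at most $A$ everywhere and at least $1/A$ on $[-1/A,1/A]$.

**Condition 3** (of order $r$)**.** Each $X_j$ has a density between $1/A$ and $A$. If $|S|\le r$ and $v=h_0+\sum_{j\in S}h_j(X_j)$ with bounded centered $h_j$, then
$$PH(v)\ge A^{-1}\min\{1,\Psi(v)\},\qquad\text{where }\ \Psi(v)=H(h_0)+\sum_{j\in S}PH(h_j).$$

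**Condition 4.** For a sufficiently large constant $C_1$,
$$q\ge C_1s\delta^{-1/d},\qquad C_1q\gamma^2\le1,\qquad C_1s\gamma^2\log n\le\delta^{1+3/d}.$$

Condition 3 is the lower half of a sparse Riesz condition, with the Huber function in place of the square. By Lemma 4 in Appendix A, it holds for every $r$ if the marginal densities are bounded above and the joint density is bounded below. That lemma also covers strongly correlated designs that are conditionally independent given a latent factor, with conditional densities bounded below. Condition 4 is checked for the usual spline dimension after Corollary 1.

**Theorem 1.** *There is a constant $C_0$ such that the following holds with $K=\lceil C_0s\delta^{-2/d}\rceil$. Under Conditions 1–4 with $r=K+s$, with probability at least $1-C/n$,*
$$\frac{|S^*\setminus S^{(K)}|}{s}\le C_1\frac{q+\log p}{n\,\delta^{2+2/d}} .$$
*In particular, $S^*\subset S^{(K)}$ on this event if $n\delta^{2+2/d}>C_1s(q+\log p)$.*

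The next theorem shows that the order of $K$ cannot be reduced.

**Theorem 2.** *There are constants $c_1,c_2$ with the following property. Assume Condition 4, $C_1\gamma^2\le\delta^{2+2/d}$ and $s\delta^2\le c_1$. Let $M=\lfloor c_2s\delta^{-2/d}\rfloor$. Then some model with independent uniform covariates satisfies Conditions 1–3 and*
$$\Pr\big(S^{(M)}\cap S^*=\emptyset\big)\ge1-C/n .$$
*If also $s\delta^2\ge c_1/2$, the error density can be chosen to depend on $\mathbf x$ smoothly and through the irrelevant covariates only.*

**Remark 1.** In this model, any rule that selects a member of the path, including QBIC, either misses every relevant covariate or has at least $M$ false positives. For $s=1$, the number $M$ is unbounded as $\delta\to0$, however large $n$ is. When the total signal variance is of constant order, $M$ is of order $s^{1+1/d}$.

We next consider weaker signals.

**Theorem 3.** *There are constants $c_3,C_2$ with the following property. Assume $s\le n$, $s\delta^2\le1$, $C_2\log^2n\le\log p\le n$ and*
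$$n\delta^{2+2/d}\le c_3\log p .$$
*Then some model with independent uniform covariates and an independent logistic error satisfies Conditions 1–3 and, for every $q$,*
$$\Pr\big(S^{(n)}\cap S^*=\emptyset\big)\ge1-C/n .$$

Together, the three theorems give matching bounds for the spline dimension used by Li, Kong and Zerom (2023).

**Corollary 1.** *Let $q=\lceil n^{1/(2d+1)}\rceil$ and $\log p\sim n^\alpha$, where $1/(2d+1)\le\alpha<2d/(2d+1)$. Put*
$$\delta_n=(\log p/n)^{d/(2d+2)} .$$
*There is $\omega=\omega(d,\alpha)>0$ such that, for $s\le n^\omega$, the following statements about models satisfying Conditions 1–3 hold with probability tending to one.*

1. *If $\delta\le c\delta_n$, then in some model no relevant covariate enters within $n$ steps.*
2. *If $\delta/\delta_n\to\infty$, then in every model a fraction $1-o(1)$ of the relevant covariates enters within $\lceil C_0s\delta^{-2/d}\rceil$ steps. All of them do so whenever $\delta\ge Cs^{d/(2d+2)}\delta_n$.*
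3. *If $\delta\ge C\delta_n$ and $s\delta^2\le c_1$, then in some model none enters within $\lfloor c_2s\delta^{-2/d}\rfloor$ steps.*

Indeed, here $\gamma^2\asymp\delta_n^{2+2/d}$ and $q\gamma^2\to0$. For $\delta\ge\delta_n$, Condition 4 therefore follows from $s\delta_n^{-1/d}=o(q)$ and $s\delta_n^{1-1/d}\log n\to0$. Both hold for small $\omega$.

**Remark 2.** The threshold $\delta_n$ is a property of the algorithm. In the setting of Corollary 1 with $s$ fixed, let $\widehat S$ minimize $R_n(\widehat Q_S)$ over sets of size $s$. Then $e_{\widehat S}\le e_{S^*}\le0$ in the notation of Appendix A. Lemma 2 with $r=2s$ gives $\widehat S=S^*$ with high probability once $\delta$ exceeds a multiple of $(\log p/n)^{1/2}$. For $d=2$, AQFS needs $(\log p/n)^{1/3}$.

Li, Kong and Zerom (2023) note that $I(X_k<t)$ may be replaced by another function of $(X_k,t)$. No fixed bounded choice that detects a linear trend removes the long paths.

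**Theorem 4.** *Let $\varphi:[0,1]^2\to[-1,1]$ be measurable, with $\int_0^1(2x-1)\varphi(x,\cdot)\,dx\ne0$ in $L^2[0,1]$. Run the algorithm with the score $\int_0^1\{P_n\psi\varphi(X_k,t)\}^2dt$. Suppose that $q\to\infty$ and $(q+\log n)\gamma^2\to0$. For every $M$, there are a fixed $\delta>0$ and a model with $s=1$ and independent uniform covariates, satisfying Conditions 1–3, such that $\Pr(S^{(M)}\cap S^*=\emptyset)\to1$.*

## 4 Concluding Remarks

In the worst case, the indicator score shrinks a component of size $\delta$ by the factor $\delta^{1/d}$. This factor determines both the path length and the detection threshold of AQFS.

Three questions remain open. Our bounds on the threshold match only when $q\lesssim\log p$. To retain every one of a growing number of relevant covariates, as opposed to almost all of them, our sufficient and necessary sample sizes differ by a factor $s$. Finally, for bounded $s$, the error density in Theorem 2 oscillates with the signal, and we have not determined the path length when it is uniformly smooth in $\mathbf x$.

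## Appendix A: Proofs of Theorems 1–4

We may assume that $n$ is large. The generic constants $c,C$ do not depend on $C_0$ or $C_1$.

Every spline $h$ satisfies $\|h\|_\infty\le C\sqrt q\|h\|_2$ and $\|h'\|_2\le Cq\|h\|_2$. There are centered splines $\tilde g_j$ with
$$\|g_j-\tilde g_j\|_\infty+q^{-1}\|g_j'-\tilde g_j'\|_\infty\le Cq^{-d}$$
(de Boor and Fix, 1973). These facts, applied with $\lceil\|g_j\|^{-1/d}\rceil$ subintervals, give $\|g_j'\|_2\le C\|g_j\|^{1-1/d}$. Hence, for $q\ge\delta^{-1/d}$,
$$\|\tilde g_j'\|_2\le C\|g_j\|^{1-1/d}.\tag{A.1}$$

Put $\tilde Q=\mu+\sum_{j\in S^*}\tilde g_j$ and $\psi^*=\tau-I(U<0)$, and define
$$e_S=R_n(\widehat Q_S)-R_n(\tilde Q),\qquad \beta=sq^{-d},\qquad \epsilon^2=r\gamma^2,\qquad \kappa=C\epsilon^2\log n,$$
where the last constant is sufficiently large. For $v=h_0+\sum_jh_j$, let $\Omega(v)=|h_0|+\sum_j\|h_j\|$. Let $B(f)$ be the event that $Y$ lies between $Q$ and $f$, endpoints included. The following lemmas are proved in Appendix B.

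**Lemma 1.** *Assume Conditions 1–3 and $q\gamma^2\le1$. With probability at least $1-C/p$, the following hold.*

(i) *We have $PE/2-\kappa\le P_nE\le2PE+\kappa$ for all sets $E$ of the forms $\{X_k\in\mathcal I\}$, $\{|Y-f|\le\eta\}$ and $B(f)\cap\{X_k\in\mathcal I\}$. Here $\mathcal I$ is an interval, $\eta\ge0$, $f\in V_S$ and $|S|\le r$.*

(ii) *We have $|P_n\psi^*I(X_k<t)|\le C\gamma$ for all $k$ and all real $t$.*

(iii) *For every additive spline $v$ with $\Omega(v)\le n$,*
$$\big|(P_n-P)\{\rho_\tau(Y-\tilde Q-v)-\rho_\tau(Y-\tilde Q)\}\big|\le C\gamma\{\Omega(v)+\gamma\}.$$

**Lemma 2.** *Suppose that $\epsilon$, $\beta$ and $q\gamma^2$ are below a small constant. On the event of Lemma 1, every $S$ with $|S|\le r-s$ satisfies*
$$e_S\ge c\Big\{\sum_{j\in S^*\setminus S}\|g_j\|^2+PH(\widehat Q_S-Q)\Big\}-C(\epsilon^2+\beta^2).$$

Optimality of $\widehat Q_S$ provides subgradients $\xi_i\in\partial\rho_\tau\{Y_i-\widehat Q_S(\mathbf x_i)\}$ such that $P_n\xi f=0$ for all $f\in V_S$. Put $\tilde d_k(t)=P_n\xi I(X_k<t)$.

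**Lemma 3.** *Suppose that $4A\kappa\le1$. On the event of Lemma 1, for all $|S|\le r$ and all $k$,*
$$|P_n\psi|\le\kappa,\qquad \|\widehat d_k-\tilde d_k\|_\infty\le\kappa,\qquad c\|\widehat d_k\|_2-C\kappa\le D_k\le C\|\widehat d_k\|_2+C\kappa .$$

**Lemma 4.** *Suppose that the marginal densities of $\mathbf x$ are at most $1/a$. Suppose also that its law is at least $a$ times a mixture of product laws whose marginal densities are at least $a$. Then Condition 3 holds for every $r$, with $A$ depending only on $a>0$.*

### Proof of Theorem 1

We may assume $C_1\gamma^2\le\delta^{2+2/d}$, since otherwise the bound is trivial. As $r\le(C_0+2)s\delta^{-2/d}$, Condition 4 gives
$$\beta\le\delta/C_1,\qquad \gamma\le\delta^{1+1/d}/\sqrt{C_1},\qquad \kappa\le C(C_0+2)\delta^{1+1/d}/C_1.\tag{A.2}$$
We choose $C_0$ first and then take $C_1$ large.

Work on the event of Lemma 1, and suppose that the conclusion fails. Let $S=S^{(\ell)}$ with $\ell\le K$, and put $J=S^*\setminus S$. Then $J\ne\emptyset$ and $\epsilon^2\le(C_0+2)|J|\delta^2/C_1$. The error terms in Lemma 2 can therefore be absorbed, giving
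$$\sum_{j\in J}\|g_j\|^2+PH(\widehat Q_S-Q)\le Ce_S.\tag{A.3}$$
In particular, $e_S/|J|\ge c\delta^2$. Put
$$\Delta=(e_S/|J|)^{(d+1)/(2d)} .$$
By (A.2) and the lower bound on $q$, each of $\gamma$, $\kappa$ and $\sqrt{e_S}/q$ is smaller than any prescribed multiple of $\Delta$ once $C_1$ is large.

**Step 1.** We bound the winning score from below. By convexity and the orthogonality of $\xi$ to $V_S$,
$$e_S\le P_n\xi(\tilde Q-\widehat Q_S)=\sum_{j\in J}P_n\xi\tilde g_j=-\sum_{j\in J}\int_0^1\tilde g_j'(t)\tilde d_j(t)\,dt .$$
By (A.1), Hölder's inequality and (A.3), the right side is at most
$$C\,|J|^{(d+1)/(2d)}e_S^{(d-1)/(2d)}\max_{j\in J}\|\tilde d_j\|_2 .$$
Thus $\max_{j\in J}\|\tilde d_j\|_2\ge c\Delta$. By Lemma 3, the next selected covariate $k$ also satisfies $\|\tilde d_k\|_2\ge c\Delta$.

**Step 2.** We show that refitting exploits this score. Let $b_t$ be the sum of the B-splines whose supports begin to the left of $t$. It is nonincreasing and takes values in $[0,1]$. It agrees with $I(\cdot<t)$ outside $\mathcal I_t=[t,t+m/q]$. Since $b_t$ is a mixture of indicators of half-lines, Lemma 1(ii) gives $|P_n\psi^*b_t(X_k)|\le C\gamma$.

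Now $\xi=\psi^*$ outside $B(\widehat Q_S)$. With $w=\min(1,A|\widehat Q_S-Q|)$, Lemma 1(i) therefore gives
$$|P_n\xi b_t(X_k)-\tilde d_k(t)|\le C\gamma+\kappa+2P\{wI(X_k\in\mathcal I_t)\}.$$
By the Cauchy–Schwarz inequality and (A.3),
$$\int_0^1[P\{wI(X_k\in\mathcal I_t)\}]^2dt\le\frac Cq\int_0^1P\{w^2I(X_k\in\mathcal I_t)\}\,dt\le\frac{Ce_S}{q^2}.$$
Hence $|P_n\xi b_t(X_k)|\ge c\Delta$ for some $t$.

For $\xi\in\partial\rho_\tau(u)$ we have $\rho_\tau(u-z)\le\rho_\tau(u)-\xi z+|z|I(|u|\le|z|)$. Adding $\pm\eta b_t(X_k)$ to $\widehat Q_S$, with the appropriate sign, thus lowers $R_n$ by at least
$$c\eta\Delta-\eta P_n(|Y-\widehat Q_S|\le\eta)\ge c\eta\Delta-\eta(4A\eta+\kappa).$$
Taking $\eta$ to be a small multiple of $\Delta$ yields
$$e_S-e_{S\cup\{k\}}\ge c\Delta^2\ge c\max(e_S/s,\delta^2)^{1+1/d}.\tag{A.4}$$

**Step 3.** The numbers $e_{S^{(0)}},\dots,e_{S^{(K)}}$ are positive and decreasing. Summing (A.4) after division by the last factor gives
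$$cK\le\int_0^\infty\frac{dx}{\max(x/s,\delta^2)^{1+1/d}}=(d+1)s\delta^{-2/d}.$$
This is impossible if $C_0>(d+1)/c$. ∎

### Proofs of Theorems 2 and 4

All our lower bounds use independent uniform covariates and
$$S^*=\{p-s+1,\dots,p\},\qquad \nu=\lfloor\delta^{-1/d}\rfloor,\qquad Q=\sqrt2\,\delta\sum_{j\in S^*}\cos(2\pi\nu X_j).\tag{A.5}$$
Put $\sigma^2=s\delta^2\le1$. Conditions 1 and 3 hold. The variable $Q$ is symmetric, with $Ee^{tQ}\le e^{t^2\sigma^2}$ and $E|Q|\ge c\sigma$. Let $f_0$ be the logistic density shifted to have $\tau$th quantile zero, so that $|f_0'|\le f_0$.

We treat a general $\varphi$, with $\widehat d_k(t)=P_n\psi\varphi(X_k,t)$, and let constants depend on $\varphi$. The indicator satisfies the hypothesis of Theorem 4. Define the $L^2[0,1]$-valued function
$$\Phi(x)=\varphi(x,\cdot)-\int_0^1\varphi(x',\cdot)\,dx' .$$
Let $\lambda\in(0,2]$ be such that
$$\Big\|\int_0^1h(x)\Phi(x)\,dx\Big\|_2\le\lambda\|h\|_2\quad\text{for all centered $1/\nu$-periodic $h$}.\tag{A.6}$$
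We will assume that $r\ge M+s$, that $\sigma$, $\kappa$ and $q\gamma^2$ are below small constants, and that
$$\gamma+\kappa\le\lambda\delta,\qquad \epsilon+\beta\le\sigma,\qquad 1\le M\le c's/\lambda^2\tag{A.7}$$
for a small constant $c'$. We claim that then $S^{(M)}\cap S^*=\emptyset$ with probability at least $1-C/p$.

**Step 1.** We construct the decoys $X_1,\dots,X_M$. Put $\phi_k=2X_k-1$, $z=a/\sqrt M$ and $W=z\sum_{k\le M}\phi_k$, where $a\le1$ is a small constant. Choose a smooth compactly supported $F$ with $|F'|\le f_0/2$ and $F(u)=c_*u$ on $[-1,1]$, for some $c_*>0$. Give $U$ the conditional density
$$f_0(u)+\operatorname{sgn}(Q)\tanh(W)F'(u).\tag{A.8}$$
Since $F(0)=0$, its $\tau$th quantile is zero, and Condition 2 holds.

Let $\Gamma(y)=-E\{\operatorname{sgn}(Q)F(y-Q)\}$. We have $E\operatorname{sgn}(Q)=0$ and $|F''|\le Cf_0$. For small $\sigma$, Taylor's formula therefore gives
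$$|\Gamma|\le C\sigma,\qquad |\Gamma'|\le C\sigma f_0,\qquad \Gamma(y)=c_*E|Q|+O(\sigma^2)\ge c\sigma\quad(|y|\le1/2).\tag{A.9}$$
The density $\pi(y|\mathbf x)$ of $Y$ lies between $\frac12f_0(y)e^{-|Q|}$ and $\frac32f_0(y)e^{|Q|}$. Integrating out the relevant covariates gives
$$\bar\pi(y|W)=Ef_0(y-Q)-\tanh(W)\Gamma'(y)\ge cf_0(y).\tag{A.10}$$

**Step 2.** We control the fits and their dependence on each covariate. Work on the event of Lemma 1, and let $|S|<M$. Since $\Omega(\tilde Q)\le s\delta+C\beta$, Lemma 1(iii) and (A.7) give $e_S\le R_n(0)-R_n(\tilde Q)\le C\sigma^2$. Lemma 2 then gives $PH(\widehat Q_S-Q)\le C\sigma^2$.

Put $\psi^0=\tau-I(Y<0)$. Then $\psi=\psi^0$ outside $B(\widehat Q_S)\cup B(0)$. Markov's inequality and Lemma 1(i) yield
$$P(|\widehat Q_S|>1/2)\le C\sigma^2,\qquad P_n|\psi-\psi^0|\le C\sigma.\tag{A.11}$$
Also, $\|\widehat d_k-P_n\psi\Phi(X_k)\|_2\le|P_n\psi|\le\kappa$.

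For each $k$, let $Z^k$ consist of $Y$ and the covariates outside $S^*\cup\{k\}$. Put $\omega_k=E\{\Phi(X_k)\mid Z^k\}$. Consider the auxiliary path that uses only the covariates in $Z^k$. Its residual signs are functions of $Z_1^k,\dots,Z_n^k$. Given these, the vectors $\Phi(X_{ik})-\omega_k(Z_i^k)$ are independent, centered and bounded. The bounded differences inequality gives
$$\|P_nw\{\Phi(X_k)-\omega_k\}\|_2\le C\gamma\qquad\text{for }w=\psi\text{ and }w=\psi-\psi^0.\tag{A.12}$$
With probability at least $1-C/p$, this holds for all $k$ and the first $M$ steps. Likewise, $\|(P_n-P)\psi^0\Phi(X_k)\|_2\le C\gamma$ for all $k$.

The actual path agrees with the auxiliary path until a member of $S^*\cup\{k\}$ enters. Until then, (A.12) holds on the actual path.

**Step 3.** We bound the score of $j\in S^*$ when $S\cap S^*=\emptyset$. The conditional density of $\mathbf x_{S^*}$ given $Z^j$ is $\pi/\bar\pi\le Ce^{|Q|}$, so its $L^2$ norm is bounded. It is symmetric in its $s$ arguments and $1/\nu$-periodic in each. Its one-dimensional marginals are therefore $1+h$ for a single centered periodic function $h$. Bessel's inequality gives $s\|h\|_2^2\le C$. By (A.6),
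$$\|\omega_j\|_2\le C\lambda/\sqrt s .$$

The same argument applies to $E(\psi^0\mid\mathbf x_{S^*})$, whose absolute value is at most $A|Q|$. It gives $\|P\psi^0\Phi(X_j)\|_2\le C\lambda\sigma/\sqrt s$. Write $\psi=\psi^0+(\psi-\psi^0)$ and use (A.11) and (A.12) to obtain
$$\|\widehat d_j\|_2\le C\lambda\sigma/\sqrt s+C\gamma+\kappa\le C\lambda\delta.\tag{A.13}$$

**Step 4.** We bound the score of a decoy $k\le M$ with $k\notin S$, again when $S\cap S^*=\emptyset$. Let $u_0$ be the unit vector in the direction of $E\{\phi_k\Phi(X_k)\}$. Put $h(x)=\langle u_0,\Phi(x)\rangle$ and $\bar\omega=\langle u_0,\omega_k\rangle$. Then $h$ is bounded and centered, and $b=E\{\phi_kh(X_k)\}$ is a positive constant.

By (A.9) and (A.10), varying $X_k$ changes $\bar\pi$ by a relative amount of at most $C\sigma z$. Hence $|\bar\omega|\le C\sigma z$. For fixed $f\in V_S$, the function $I(Y<f)$ is determined by $Z^k$. Thus
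$$\begin{aligned}P[\{\tau-I(Y<f)\}\bar\omega]&=P\{\Gamma(f)\tanh(W)h(X_k)\}\\&=bz\,P\{\Gamma(f)\tanh'(W-z\phi_k)\}+O(\sigma z^2).\end{aligned}$$
Chebyshev's inequality gives $P(|W-z\phi_k|\le1)\ge2/3$. By (A.9) and (A.11), for small $\sigma$,
$$P\{\Gamma(\widehat Q_S)\tanh'(W-z\phi_k)\}\ge c\sigma-C\sigma^3\ge c\sigma/2.\tag{A.14}$$

Apply inequality (B.1) of Appendix B to the sets $\{\pm\bar\omega>u\}$ and their intersections with $\{Y<f\}$, and integrate over $u>0$. With probability at least $1-C/p$, uniformly in $k$, $S$ and $f$,
$$\big|(P_n-P)[\{\tau-I(Y<f)\}\bar\omega]\big|\le C\sqrt\kappa\,\sigma z .$$
For small $a$ and $\kappa$, it follows that $P_n\psi\bar\omega\ge c\sigma z$. Fix such an $a$. By (A.12),
$$\|\widehat d_k\|_2\ge c\sigma/\sqrt M-C\lambda\delta.\tag{A.15}$$

By (A.7), $\sigma/\sqrt M\ge\lambda\delta/\sqrt{c'}$. For small $c'$, (A.13) and (A.15) show that every unselected decoy outranks every relevant covariate. For the indicator, Lemma 3 gives the same comparison for the scores $D_k^2$. An unselected decoy is available at each of the first $M$ steps, so the claim follows by induction.

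**Step 5.** We verify (A.6) and (A.7). For the indicator, a centered $1/\nu$-periodic $h$ satisfies $|\int_0^th|\le\|h\|_2/\nu$. We may therefore take $\lambda=2\delta^{1/d}$. Take $r=K+s$, and choose $c_1,c_2$ small and $C_1$ large. Then (A.7) follows from (A.2) and $\epsilon^2\le(C_0+2)\sigma^2/C_1$, apart from the trivial case $M=0$. This proves the first assertion of Theorem 2.

For its second assertion, replace $\operatorname{sgn}(Q)$ by $1$ in (A.8) and in $\Gamma$. Choose $F\le0$ with $F(u)=-c_*u^2$ on $[-1,1]$. Steps 2 and 3 are unchanged. Now $0\le\Gamma\le C$ and $|\Gamma'|\le Cf_0$. For $|y|\le1/2$, symmetry gives
$$\Gamma(y)\ge c_*E\{Q^2I(|Q|\le1/2)\}\ge c\sigma^2 .$$
Since $\Gamma\ge0$, the left side of (A.14) is at least $c\sigma^2$ when $c_1$ is small. Fix such a $c_1$. As $\sigma^2\ge c_1/2$, all the bounds in Step 4 then hold with new constants.

For Theorem 4, the operator $h\mapsto\int h\Phi$ is Hilbert–Schmidt. A centered $1/\nu$-periodic function has no Fourier frequency of modulus below $\nu$, so the best constant in (A.6) tends to zero as $\nu\to\infty$. Given $M$, take $s=1$, $r=M+1$ and $\lambda=\sqrt{c'/M}$. Fix a small $\delta$ for which (A.6) holds. The remaining requirements hold for all large $n$. ∎

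### Proof of Theorem 3

Use (A.5), with $U\sim f_0$ independent of $\mathbf x$. For independent real variables $T_i$ and fixed weights $a_i$,
$$\Pr\Big[\sup_t\Big|\sum_ia_i\{I(T_i<t)-\Pr(T_i<t)\}\Big|>(4+x)\Big(\sum_ia_i^2\Big)^{1/2}\Big]\le e^{-2x^2}.\tag{A.16}$$
Indeed, symmetrization and Doob's inequality bound the mean of the supremum by $4(\sum_ia_i^2)^{1/2}$, and the bounded differences inequality gives the tail.

Let $S\cap S^*=\emptyset$ and $|S|<n$. Put $\bar\psi=P_n\psi$, $a_i=\psi_i-\bar\psi$ and $G_k(t)=\sum_ia_iI(X_{ik}<t)$. If $N$ residuals are negative, then
$$L^2:=\sum_ia_i^2=N(n-N)/n,\qquad \sum_i|a_i|=2L^2 .$$
Let $w_l=(l-1)/n$ and $\bar w=(n^{-1}\sum_lw_l^2)^{1/2}$. Choose $\iota\in\{-1,1\}$ with $\iota\bar\psi\ge0$. At the $l$th order statistic,
$$\widehat d_k(X_{(l)k})=\bar\psi w_l+G_k(X_{(l)k})/n .$$
The Cauchy–Schwarz and triangle inequalities give
$$\frac{\iota}{n\bar w}\sum_lw_lG_k(X_{(l)k})\ \le\ n(D_k-|\bar\psi|\bar w)\ \le\ \sup_t|G_k(t)|.\tag{A.17}$$
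The offset $|\bar\psi|\bar w$ is the same for all covariates.

**Step 1.** Let $j\in S^*$. Given $Y$ and the irrelevant covariates, the density of $X_j$ is $1/\nu$-periodic and differs from $1$ by at most $C\delta$. Its distribution function therefore differs from $t$ by at most $C\delta/\nu$.

Apply (A.16) conditionally along the auxiliary path that omits $S^*$, and use $\sum_ia_i=0$. With probability at least $1-1/n$, for all $j\in S^*$ and the first $n$ steps,
$$\sup_t|G_j(t)|\le CL^2\delta^{1+1/d}+CL\sqrt{\log n}.\tag{A.18}$$

**Step 2.** Fix $S$, and condition on the responses and the covariates in $S$. The other irrelevant columns are independent and uniform. We define when such a column is *good*, and show that this has probability at least $p^{-1/3}/4$. Let $C'$ be a large constant.

Suppose first that $L^2\ge C'\log n$, and put $\theta=\min(1,\sqrt{\log p}/L)$. Consider the tilted law under which the $X_{ik}$ are independent with densities $1+\iota\theta a_i(1-2t)$. These densities average to $1$. By (A.16), with tilted probability at least $1/2$,
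$$\sup_t|\iota G_k(t)-\theta L^2t(1-t)|\le5L,\qquad \max_l|X_{(l)k}-w_l|\le5/\sqrt n .$$
Call the column good in this event. The likelihood ratio has second moment $\prod_i(1+\theta^2a_i^2/3)\le p^{1/3}$ under the uniform law. By the Cauchy–Schwarz inequality, the column is good with probability at least $p^{-1/3}/4$.

For a good column, the left side of (A.17) is at least $c\theta L^2-5L$. Moreover,
$$\delta^{1+1/d}\le\sqrt{c_3\log p/n}\le\sqrt{c_3}\,\theta,\qquad \theta L\ge\sqrt{C'\log n}.$$
For small $c_3$ and large $C'$, a good column therefore strictly outranks every covariate satisfying (A.18).

Suppose next that $L^2<C'\log n$, so that $\min(N,n-N)<2C'\log n$. The score depends only on the set of ranks occupied by the negative residuals. For large $C_2$, there are at most $n^{2C'\log n}\le p^{1/3}$ such sets, all equally likely. Call the column good if it attains the largest possible score. This has probability at least $p^{-1/3}$. A good column is preferred to every relevant covariate, because ties go to the smaller index.

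**Step 3.** For each $S$, at least $p/2$ irrelevant columns remain. The probability that some $S$ has no good column is thus at most $p^n\exp(-p^{2/3}/8)\le1/n$. Outside this event and the exceptional event of Step 1, induction shows that the actual path equals the auxiliary path for $n$ steps. ∎

## Appendix B: Proofs of Lemmas 1–4

**Proof of Lemma 1.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$, with probability at least $1-8e^{-x}$, every member satisfies
$$|P_nE-PE|^2\le4\max(P_nE,PE)\,\frac{v\log(2n+1)+x}{n}.\tag{B.1}$$
For fixed $(S,k)$, the sets in (i) are Boolean combinations of boundedly many half-spaces in dimension $O(rq)$. Hence $v\le Crq$. Taking $x=(r+3)\log p$ and a union bound proves (i).

Given the covariates, the $\psi_i^*$ are independent, centered and bounded. Hoeffding's maximal inequality, applied in the order of each $X_k$, proves (ii).

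For (iii), we use the following consequence of Bousquet (2002). Let $Z$ be the supremum of $|(P_n-P)f|$ over a class with $\|f\|\le R$ and $\|f\|_\infty\le B$. Then, with probability at least $1-e^{-x}$,
$$Z\le2EZ+C\big(R\sqrt{x/n}+Bx/n\big).\tag{B.2}$$
Let $\varepsilon_i$ be Rademacher variables, and let $\zeta_j$ be the supremum of $|P_n\varepsilon h(X_j)|$ over all splines with $\|h\|\le1$. Then $E\zeta_j\le C\sqrt{q/n}$. Integrating (B.2) with $B=C\sqrt q$, and using $q\gamma^2\le1$, gives $E\max_j\zeta_j\le C\gamma$.

By symmetrization and contraction, the supremum in (iii) over $\Omega(v)\le R$ has mean at most $C\gamma R$. By (B.2) with $B=C\sqrt qR$, it is at most $C\gamma R$ with probability at least $1-p^{-2}$. A union bound over dyadic $R\in[\gamma,2n]$ completes the proof. ∎

**Proof of Lemma 2.** By Condition 2, the excess population check loss of any $f$ lies between $cPH(f-Q)$ and $CPH(f-Q)$. Also $H(u+u')\le2H(u)+2H(u')$.

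For a spline $h$, we have $\|h\|^2\le2(1+\|h\|_\infty)PH(h)$, and hence $\|h\|\le C\{PH(h)\}^{1/2}+C\sqrt q\,PH(h)$. For $v\in V_{S\cup S^*}$, it follows that $\Omega(v)\le C\sqrt{r\Psi(v)}+C\sqrt q\,\Psi(v)$. For bounded $\Psi(v)$ and large $n$, Lemma 1(iii) thus gives
$$R_n(\tilde Q+v)-R_n(\tilde Q)\ge cPH(v)-C\big\{\beta^2+\epsilon^2+\epsilon\sqrt{\Psi(v)}+\gamma\sqrt q\,\Psi(v)\big\}.\tag{B.3}$$
Condition 1 and Lemma 1(iii) also give $e_S\le R_n(\mu)-R_n(\tilde Q)\le C_*$ for a constant $C_*$.

For $0\le t\le1$, we have $t^2H(u)\le H(tu)\le tH(u)$. If $\Psi(v)=\Psi_0\ge1$, Condition 3 applied to $v/\sqrt{\Psi_0}$ therefore gives $PH(v)\ge\sqrt{\Psi_0}/A$. Choose $\Psi_0$ to be a large constant, and then require $\epsilon$, $\beta$ and $\gamma\sqrt q$ to be small. The right side of (B.3) then exceeds $C_*$ whenever $\Psi(v)=\Psi_0$.

Put $\hat v=\widehat Q_S-\tilde Q$. By convexity, $R_n(\tilde Q+t\hat v)-R_n(\tilde Q)\le C_*$ for $0\le t\le1$. Hence $\Psi(\hat v)<\Psi_0$, and Condition 3 gives $\Psi(\hat v)\le A\Psi_0PH(\hat v)$. Absorbing the last two terms of (B.3), we obtain
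$$e_S\ge c\{\Psi(\hat v)+PH(\hat v)\}-C(\epsilon^2+\beta^2).$$
For $j\in S^*\setminus S$, the $j$th component of $\hat v$ is the uniformly bounded function $-\tilde g_j$. So $\sum_{j\in S^*\setminus S}\|g_j\|^2\le C\Psi(\hat v)+C\beta^2$. Finally, $PH(\widehat Q_S-Q)\le2PH(\hat v)+C\beta^2$. ∎

**Proof of Lemma 3.** We have $\xi_i=\psi_i$ unless the $i$th residual is zero. Lemma 1(i) with $\eta=0$ gives $P_n|\xi-\psi|\le\kappa$. Together with $P_n\xi=0$, this proves the first two bounds.

Partition $[0,1]$ into equal intervals of length $l\in[4A\kappa,8A\kappa]$. By Lemma 1(i), each has empirical $X_k$-mass between $l/(4A)$ and $3Al$. The oscillation of $\widehat d_k$ on each interval is therefore at most $3Al$. Comparing $\widehat d_k$ with a function that is constant on these intervals proves the remaining bounds. ∎

**Proof of Lemma 4.** First consider a product law. Let $T_j$ be the partial sums of $v$, starting from $T_0=h_0$. The sequence $EH(T_j)$ is nondecreasing. If $EH(v)\le1/16$, Markov's inequality gives $\Pr(|T_{j-1}|\le1/2)\ge1/2$ for every $j$.

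The remainder $H(t+u)-H(t)-H'(t)u$ is nonnegative, and it is at least $H(u)/2$ when $|t|\le1/2$. Independence therefore gives $EH(T_j)-EH(T_{j-1})\ge EH(h_j)/4$. In all cases,
$$EH(v)\ge\min\Big\{\frac1{16},\ \frac14\sum_jEH(h_j)\Big\}.$$

In general, apply this bound to each product law in the mixture, after recentering $h_j$ at its mean $b_j$ under that law. The expectation of $H(h_j-b_j)$ under that law is at least $a^2PH(h_j-b_j)$. Jensen's inequality gives $H(b_j)\le PH(h_j-b_j)$, so $PH(h_j)\le4PH(h_j-b_j)$. Integrating over the mixture, and using also $H(h_0)\le PH(v)$, proves the lemma. ∎
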